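# Fair Influence Maximization in Undirected Social Networks: Approximating Every Outcome of a Fixed Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair influence maximization asks for seeds that reach many people and reach different groups in similar proportions. Lin et al. (2023) formalized this goal as total influence minus a disparity penalty, under the independent cascade model on undirected networks. They gave no guarantee for this objective, which is neither monotone nor submodular. We prove that every attainable outcome in this model can be approximately reproduced, from above and from below, in a running time whose exponent does not depend on the budget.

For every fixed budget $k$, number of groups $g$ and accuracy $\epsilon$, a randomized algorithm runs in time $O(n^5\log^{g+3}n)$ and lists polylogarithmically many seed sets. Every set of at most $k$ seeds has a proxy on the list. The proxy matches its expected influenced fraction in each group, up to relative error $\epsilon$ plus $\epsilon/n$. It also matches the joint distribution of the realized fractions, up to Wasserstein distance $\epsilon$. Approximation schemes follow for the disparity objective (with an additive error proportional to influence), for demographic parity (with approximate parity, when some groups partition the population), and for Lipschitz objectives of the realized outcome. The hidden constants come from a compactness argument and are not explicit.

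## 1. Introduction

Influence maximization is the problem of choosing $k$ seed nodes from which a cascade spreads as widely as possible (Kempe, Kleinberg, & Tardos, 2003). A seed set with a large spread may serve some groups much better than others. Lin et al. (2023) therefore proposed to maximize the spread minus a penalty on the gap between the most and least influenced groups. Their analysis covers a maximin surrogate. The step of their algorithm that optimizes the actual objective is a heuristic.

A toy example shows the difficulty. Suppose a network contains equally many men and women. Two seeds together activate 75 women with certainty, and each seed has one edge of probability $1/2$ into a tightly connected block of 100 men.

- If the blocks are different, 100 men are activated on average, and the objective with the default penalty is 125.
- If the blocks are the same, 75 men are activated on average, and the objective is 150.

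Fairness can thus require seeds whose cascades overlap in a prescribed way. Finding them raises two challenges.

The first challenge is that a prescribed overlap is a pattern among several nodes. It cannot be found by assessing seeds one at a time. Exhaustive search takes about $n^k$ steps, and in directed networks an exponent growing with $k$ is unavoidable under Gap-ETH.

The second challenge is that cascades are not local. Distant seeds interact through large random clusters, and parts of the network may be critical. A worst-case guarantee cannot assume bounded degrees, expansion, or a range of edge probabilities.

We address both challenges with a two-anchor framework. Its contributions are as follows.

- We show that a long sequence of interchangeable nodes in an undirected network has at most one macroscopic cluster (Theorem 4.5).
- We deduce that any pattern of seeds can be rebuilt from smaller patterns after guessing only two nodes (Theorems 4.6 and 4.7).
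- For fixed $k$, $g$ and $\epsilon$, we obtain an algorithm that approximates all attainable outcomes at once (Theorem 3.1). It covers the objective of Lin et al. for every penalty weight (Corollary 3.2).

These are complexity results. The dependence on $k$, $g$ and $\epsilon$ is not explicit, and we make no claim of practical speed.

## 2. Related Work

### 2.1 Influence Maximization Problem

Kempe et al. (2003) obtained the ratio $1-1/e-\epsilon$ with a greedy algorithm. Reverse influence sampling made this ratio scalable (Borgs et al., 2014), and it is now attainable in nearly linear time for every budget (Seddighin, 2026; Zhang, 2026).

Directed networks encode maximum coverage. Under Gap-ETH, no algorithm with running time $f(k)n^{O(1)}$ therefore beats $1-1/e$ by a constant on them (Cohen-Addad et al., 2019). On undirected networks, greedy does slightly better than $1-1/e$ (Khanna & Lucier, 2014), but the problem is APX-hard when $k$ is part of the input (Schoenebeck & Tao, 2020). These results explain our two main restrictions: undirected edges and a fixed budget.

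### 2.2 Fair Influence Maximization

The maximin objective admits ratios close to $1-1/e$ when the budget is large relative to the number of groups (Tsang et al., 2019; Udwani, 2021; Spaeh & Miyauchi, 2025). Such guarantees bound group influences only from below, so they do not control disparity.

Becker, D'Angelo, and Ghobadi (2023) imposed demographic parity as a constraint. For directed networks and unrestricted budgets, they proved that no constant bicriteria approximation exists unless P = NP. We know of no earlier algorithm that approximates group influences from both sides on arbitrary undirected networks with an exponent independent of $k$.

### 2.3 Sources of the Techniques

We use four known percolation inequalities, stated in Section 4.1. The qualitative form of our auxiliary Lemma 4.2 was conjectured by Gladkov and Zimin (2024); see also Gladkov (2024, Conjecture 10.1). Uniqueness of giant clusters was studied for expanders by Alon, Benjamini, and Stacey (2004), and for supercritical transitive graphs by Easo and Hutchcroft (2021).

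The sequence of copies in Section 4.4 is the Morley sequence of model theory. Building a small set of representatives in rounds is related to the splitter game (Grohe, Kreutzer, & Siebertz, 2017) and to progressive exploration (Fabiański et al., 2019). We also use color coding (Alon, Yuster, & Zwick, 1995).

## 3. Problem Formulation

A network is an undirected graph $G=(V,E)$ with $n$ nodes and arbitrary edge probabilities. We use the live-edge description of the independent cascade model. Each edge is open independently with its probability, and a seed set activates the open clusters that it meets.

The nonempty groups $V_1,\dots,V_g\subseteq V$ may overlap, and we put $V_0=V$. Table 1 lists the main notation.

**Table 1: Notations**

| Notation | Description |
|---|---|
| $C(v)$ | The node set of the open cluster of $v$ |
| $X\leftrightarrow Y$ | Some open cluster meets both $X$ and $Y$ |
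| $\tau_Z(x,y)$ | $\Pr[x\leftrightarrow y,\ x\nleftrightarrow Z]$, with $\tau=\tau_\emptyset$ |
| $U_i(S)$ | The random fraction of $V_i$ activated by $S$ |
| $u_i(S)$ | $\mathbb E\,U_i(S)$ |
| $\sigma(S)$ | The total influence $n\,u_0(S)$ |
| $D(S)$ | The disparity $n(\max_{i\ge1}u_i(S)-\min_{i\ge1}u_i(S))$ |

**Definition 3.1 (Lin et al., 2023).** Given $k$ and $\gamma\ge0$, the fair influence maximization problem is to maximize $\mathbb F(S)=\sigma(S)-\gamma D(S)$ subject to $|S|\le k$.

**Theorem 3.1.** *For all fixed $k$, $g$ and $\epsilon\in(0,1)$, there is a randomized algorithm with the following property. On any undirected network with $g$ groups, it runs in time $O(n^5\log^{g+3}n)$ and outputs $O(\log^{g+2}n)$ seed sets. With probability at least $1-1/n$, every set $O$ of at most $k$ nodes has a listed set $S$ such that:*

1. *$|S|=|O|$;*
2. *$|u_i(S)-u_i(O)|\le\epsilon\,(u_i(O)+1/n)$ for $0\le i\le g$;*
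3. *the vectors $U(S)$ and $U(O)$ can be coupled so that $\mathbb E\max_i|U_i(S)-U_i(O)|\le\epsilon$.*

The algorithm uses finitely many integers that depend only on $(k,g,\epsilon)$. We prove that they exist but do not compute them. The result is therefore fixed-parameter tractability in the non-uniform sense.

**Corollary 3.2.** *For fixed $k,g,\epsilon$, each of the following can be found on undirected networks in the same time, with probability at least $1-2/n$.*

*(a) For any given $\gamma\ge0$, a set $S$ of at most $k$ nodes such that*
$$\mathbb F(S)\ge\mathbb F(O)-\epsilon\,\sigma(O)-\epsilon\gamma n\max_{0\le i\le g}u_i(O)\qquad\text{whenever }|O|\le k.$$
*If some of the groups partition $V$ and $O^*$ is optimal, then $\mathbb F(S)\ge\mathbb F(O^*)-\epsilon(2+\gamma)\sigma(O^*)$.*

*(b) If some of the groups partition $V$, a set $S$ of at most $k$ nodes with $\min_i u_i(S)\ge(1-\epsilon)\max_i u_i(S)$ and*
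$$\sigma(S)\ge(1-\epsilon)\max\{\sigma(O):|O|\le k,\ D(O)=0\}.$$

*(c) For any function $\Phi$ that is 1-Lipschitz in the maximum norm and given by an evaluation oracle, a set of exactly $k\le n$ nodes that maximizes $\mathbb E\,\Phi(U(S))$ among such sets, up to an additive $\epsilon$.*

Part (c) includes penalties on the disparity of a single realized campaign.

## 4. The Two-anchor Framework

We first prove three inequalities for cascades. We then use them to analyze interchangeable nodes, to replace seeds, and finally to select seeds.

### 4.1 Preliminary

The following results hold on every finite undirected network.

- **Harris (1960).** Increasing functions of the open edges are positively correlated.
- **BHK (van den Berg, Häggström, & Kahn, 2006).** Conditional on $s\nleftrightarrow Z$, increasing functions of $C(s)$ are positively correlated. Taking $s=y$ gives
$$\tau_Z(x,y)\,\tau_Z(y,z)\le\tau_Z(x,z).\tag{1}$$
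- **Gladkov (2024, Theorem 1.1).**
$$\Pr[v\leftrightarrow x\leftrightarrow y]^2\le8\,\tau(v,x)\,\tau(v,y)\,\tau(x,y).\tag{2}$$
- **The Kozma–Nitzan inequality.** This is Conjecture 1 of Kozma and Nitzan (2024). For proofs, see Blanc-Renaudie (2026) and Gouéré (2026).
$$\tau(v,b)\ge\Pr[v\leftrightarrow Z]\,\min_{z\in Z}\tau(z,b).\tag{3}$$

A node can be duplicated by attaching a pendant node with an edge of probability one. We may therefore assume that named nodes are distinct and named sets are disjoint.

Given the collection $K$ of clusters meeting a fixed set, the rest of the configuration is percolation on $G-K$. Deleting $K$ makes increasing connection events less likely.

**Exploration.** To explore from $o$, start with $K=\{o\}$. Choose an unrevealed edge from $K$ to a node $y\notin K$. Let its probability $p$ follow a Brownian motion until it reaches 0 or 1, and in the latter case add $y$ to $K$. Repeat until no such edge remains, at which point $K=C(o)$.

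At each time $t$, the conditional law $\Pr_t$ is percolation with the current probabilities. Every expectation is affine in $p$ and is a continuous martingale. A bounded continuous function of such expectations is a supermartingale if it is concave in $p$ at every step, and a submartingale if it is convex. Primes denote derivatives in $p$, and $\Pr^0$ denotes the law with $p=0$.

**Lemma 4.1.** *Let $K$ be the collection of clusters meeting a fixed set, and let $\mathcal D$ be an event determined by $K$. Let $\mathcal E$ be an increasing event determined by the partition of a set $F$ into clusters. Then*
$$\mathbb E\big[\,|\Pr[\mathcal E\mid K]-\Pr[\mathcal E]|\,\mathbf 1_{\mathcal D}\big]\le|\mathrm{Cov}(\mathcal E,\mathcal D)|+2\Pr[\mathcal D,\ K\text{ meets }F].$$

*Proof.* The difference $x=\Pr[\mathcal E\mid K]-\Pr[\mathcal E]$ is nonpositive when $K$ misses $F$. Apply $|x|=-x+2\max(x,0)$. □

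### 4.2 Inequalities from Exploration

**Lemma 4.2.** *For node sets $X,Y,Z$, let $\xi$ be the probability that some cluster meets $X$ and $Y$ but not $Z$. Then*
$$\mathrm{Cov}(X\leftrightarrow Z,\ Y\leftrightarrow Z)\le3\sqrt{\xi\,\Pr[Y\leftrightarrow X\cup Z]}.$$

*Proof.* Merge $X,Y,Z$ into single nodes $a,b,c$. In the merged network, put
$$\alpha=\Pr[a\nleftrightarrow c],\qquad x=\tau_c(a,b),\qquad z=\Pr[b\leftrightarrow\{a,c\}],\qquad r=x/\alpha.$$
Then $x\le\xi\le z=\Pr[Y\leftrightarrow X\cup Z]$.

Explore from $a$. For an edge leading to $y$,
$$d:=-\alpha'={\Pr}^0[a\nleftrightarrow c,\ y\leftrightarrow c],\qquad z'={\Pr}^0[b\leftrightarrow y,\ b\nleftrightarrow\{a,c\}],$$
$$x'={\Pr}^0[b\leftrightarrow y,\ b\nleftrightarrow\{a,c\},\ a\nleftrightarrow c]-{\Pr}^0[a\leftrightarrow b,\ y\leftrightarrow c,\ a\nleftrightarrow c].$$
Conditioning on $C(b)$ shows that the first term of $x'$ is at least $\alpha(0)z'$. The second term is at most $r(0)d$ by BHK, because the conditional probability of $y\leftrightarrow c$ decreases with $C(a)$.

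The numerator $x'\alpha+xd$ of $r'$ does not depend on $p$, so it is at least $\alpha(0)^2z'$. Hence $r'\ge z'$, and
$$(r+\alpha z)''=2dr'/\alpha-2dz'\ge0.$$

Let $0<\eta<\alpha$. Stop when $\alpha$ reaches $\eta$ or the exploration ends. Optional stopping gives
$$r+\alpha z\le x/\eta+\eta z+x+\Pr[a\nleftrightarrow c,\ b\leftrightarrow c].$$
Since $r\ge x$, we obtain $\alpha z-\Pr[a\nleftrightarrow c,b\leftrightarrow c]\le\xi/\eta+\eta z$. This bound is trivial when $\eta\ge\alpha$. Optimizing $\eta$ bounds the left side by $2\sqrt{\xi z}$.

In the original network, $\Pr[X\nleftrightarrow Z]\le\alpha+\xi$ and $\Pr[Y\leftrightarrow Z]\le z$. Also $\Pr[X\nleftrightarrow Z,Y\leftrightarrow Z]\ge\Pr[a\nleftrightarrow c,b\leftrightarrow c]$. The covariance is therefore at most $2\sqrt{\xi z}+\xi z$. □

**Lemma 4.3.** *Let $\rho$ be the size of a node set $W$ minus the number of clusters meeting it. Then $\mathbb E\,2^{-\rho}\le\exp(-\mathbb E\rho/10)$.*

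*Proof.* We use induction on $|W|$, the empty case being trivial. Explore from $o\in W$, and put
$$m=|C(o)\cap W|-1,\qquad\beta=\mathbb E\,2^{-m},\qquad\phi=\mathbb E\rho,\qquad h=-\beta'/\beta.$$
Let $\psi(K)$ be the probability that $y\leftrightarrow W$ in $G-K$, taken to be zero if $y\in K$. It is decreasing in $K$, and $\phi'=\mathbb E^0\psi(C(o))$.

If opening the edge joins $C(o)$ to another cluster meeting $W$, it at least halves $2^{-m}$. By Harris,
$$-\beta'\ge\tfrac12\mathbb E^0[2^{-m}\psi(C(o))]\ge\tfrac12\beta(0)\phi'.$$
Thus $0\le\phi'\le2h$. For $J=\beta^{1/2}e^{-\phi/10}$, this gives
$$J''/J=(h/2+\phi'/10)^2-h^2/2\le0.$$

At the end of the exploration, $\rho=m+\tilde\rho$, where $\tilde\rho$ is the corresponding quantity in $G-C(o)$. By induction, the conditional expectation of $2^{-\rho}$ is at most
$$2^{-m}e^{-\mathbb E[\tilde\rho\mid C(o)]/10}\le2^{-m/2}e^{-(m+\mathbb E[\tilde\rho\mid C(o)])/10}.$$
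The right side is the final value of $J$. Its expectation is at most the initial value, which is at most $e^{-\mathbb E\rho/10}$. □

**Lemma 4.4.** *Let $o$ be a node, $B$ a node set, and $\mathcal X$ a family of at most $e^\ell$ node sets. Suppose that $\Pr[B\nleftrightarrow X]\le e^{-\phi}$ for all $X\in\mathcal X$, where $0<\phi\le2\ell$. Then*
$$\Pr[o\nleftrightarrow B,\ C(o)\text{ contains a member of }\mathcal X]\le\exp\big(-\phi^2/(64\ell)\big).$$

*Proof.* Explore from $o$. Put $\alpha=\Pr[B\nleftrightarrow o]$ and $\alpha_X=\Pr[B\nleftrightarrow X\cup\{o\}]$. Then
$$\alpha_X(p)=\alpha_X(0)\big(1-p\,{\Pr}^0[y\leftrightarrow B\mid B\nleftrightarrow X\cup\{o\}]\big).$$
Apply BHK with $B$ merged into one node. It shows that the conditional probability above is at most $\Pr^0[y\leftrightarrow B\mid B\nleftrightarrow o]$. Ignoring any $\alpha_X$ that vanishes identically, we get
$$0\le-\alpha_X'/\alpha_X\le h:=-\alpha'/\alpha.$$

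Set $\theta=2\ell/\phi\ge1$, $Q=\sum_X\alpha_X^\theta$ and $J=\alpha^{1/2}Q^{1/(16\theta^2)}$. We have $|(\log Q)'|\le\theta h$ and $(\log Q)''\le\theta^2h^2$. Hence
$$J''/J\le h^2\Big(-\tfrac12+\tfrac1{16}+\big(\tfrac12+\tfrac1{16}\big)^2\Big)\le0.$$
On the event in the statement, the final value of $J$ is at least 1. Its initial value is at most $(e^{\ell-\theta\phi})^{1/(16\theta^2)}=e^{-\phi^2/(64\ell)}$. □

### 4.3 Interchangeable Nodes

We now allow nonnegative node weights $w_0,\dots,w_g$ and write $\sigma_i(X)=\sum_vw_i(v)\Pr[v\leftrightarrow X]$. Some nodes are designated as *candidates*. Each candidate $v$ has one of $k$ colors and satisfies $\sigma_i(\{v\})\le1$ for every $i$.

**Definition 4.1 (Type and copy).** The *type* of a tuple of candidates consists of:

- the colors of its entries;
- the law of the partition of its entries into clusters;
- the values of each $\sigma_i$ on all subtuples.

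A tuple $S'$ is an *$\epsilon$-copy of $S$ over $H$* if $(H,S')$ and $(H,S)$ have the same colors, partition laws within total variation distance $\epsilon$, and corresponding $\sigma_i$-values within $\epsilon$.

**Definition 4.2 (Limit system).** A *limit system* is a countable set of labels with colors, a random partition, and set functions $\sigma_i$, such that the type of every finite tuple is a limit of types from finite networks. We write $x\leftrightarrow y$ when two labels lie in the same class.

Types of a given length range over a compact set, and any consistent family of limits of types defines a limit system. Non-strict inequalities between continuous functions of types pass to limit systems. By monotone convergence, (1) also holds for infinite $Z$.

We recall Kingman's (1978) theorem. An exchangeable partition of a countably infinite set is obtained by drawing random frequencies $P_1\ge P_2\ge\cdots$ with sum at most 1. Each label then independently joins class $j$ with probability $P_j$, and otherwise remains a singleton.

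**Theorem 4.5.** *Suppose that the partition of an infinite sequence of labels in a limit system is exchangeable. Then there is a constant $q$ such that $P_1=q$ and $P_2=0$ almost surely.*

*Proof.* All labels in this proof belong to the sequence.

**Step 1: the total frequency is constant.** Apply Lemma 4.2 to two labels, and let $Z$ increase to the set of all other labels. Then $\xi\to0$, since a class with two labels is almost surely infinite. The events that the two labels lie in infinite classes are therefore uncorrelated. Their covariance is $\mathrm{Var}(\sum_jP_j)$, so $\sum_jP_j$ equals a constant $q$. We may assume $q>0$.

**Step 2: there are no very small frequencies.** Let $B$ and $X$ be disjoint sets of $N$ labels each, and let $\kappa$ count the classes meeting $B\cup X$. Exactly $2^\kappa$ subsets of $B\cup X$ are disconnected from their complements in $B\cup X$. Moreover, $\mathbb E[2N-\kappa]=(2q+o(1))N$. For large $N$, exchangeability and Lemma 4.3 give
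$$\Pr[B\nleftrightarrow X]\le\frac{\mathbb E\,2^\kappa}{\binom{2N}{N}}\le(2N+1)\,\mathbb E\,2^{\kappa-2N}<e^{-qN/6}.$$

Suppose that the class of a label $o$ has frequency in $[s,2s]$ with probability $\pi>0$, where $0<s<1/4$. Take a set $W$ of $\lceil2N/s\rceil$ labels, with $W$, $B$ and $\{o\}$ disjoint. Apply Lemma 4.4 to the $N$-subsets of $W$, with $\ell=N\log(3e/s)$. This yields
$$(\pi-o(1))(1-2s)^N\le\Pr[o\nleftrightarrow B,\ |C(o)\cap W|\ge N]\le\exp\Big(-\frac{q^2N}{2304\log(3e/s)}\Big).$$
For small $s$, this fails as $N\to\infty$. Hence there is $s_0>0$ such that, almost surely, every positive frequency is at least $s_0$.

**Step 3: there is only one infinite class.** Fix labels $o$ and $b$. Take $N$ large and put $\eta=e^{-s_0N/2}$. Choose disjoint finite sets $W,R,R^+$ of other labels, with $|W|=\lceil2N/s_0\rceil$. For each $N$-subset $X$ of $W$, define:

- $\mathcal D$: the event $b\nleftrightarrow R^+$;
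- $\mathcal J$: the event that $b\leftrightarrow R^+$ and $|C(b)\cap R|\le1$;
- $\mathcal E_X$: the event that some class contains two labels of $R$ and no label of $X$.

Then $\{b\nleftrightarrow X\}\subseteq\mathcal D\cup\mathcal J\cup\mathcal E_X$. Step 2 gives $\Pr[\mathcal E_X]\le(1-s_0)^N/s_0<\eta/2$. Fix $R$ so large that $\Pr[\mathcal J]<\eta^2$ for every choice of $R^+$.

Let $R^+$ grow, and work in finite networks that approximate these labels increasingly well. In the limit, $\mathcal D$ is the event that $b$ is a singleton. By Step 1 and Kingman's theorem, this event is independent of the partition of $F=W\cup R$. For every increasing event $\mathcal E$ of that partition, Lemma 4.1 therefore gives $\mathbb E\Delta\to0$, where
$$\Delta=|\Pr[\mathcal E\mid C(b)]-\Pr[\mathcal E]|\,\mathbf 1_{\mathcal D}.$$

Explore from $b$. Stop at the first time $T$ at which $\Pr_T[\mathcal D]\le\eta$ or the exploration ends. Unless $T=0$, continuity gives $\Pr_T[\mathcal D]\ge\eta$. By Harris,
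$${\Pr}_T[\mathcal E]\ge{\Pr}_T[\mathcal E\mid\mathcal D]\ge\Pr[\mathcal E]-\eta^{-1}\mathbb E_T\Delta.$$
Since $\Pr_T[\mathcal E]$ has mean $\Pr[\mathcal E]$, their difference tends to zero in $L^1$. This is trivial when $T=0$. Indicators of increasing events span all functions of the partition, so the same conclusion holds for each $\mathcal E_X$.

Also, $\Pr_T[\mathcal J]\le\eta$ except with probability $\eta$, by Markov's inequality. Thus, outside an event of probability at most $2\eta$, either the exploration has established $\mathcal D$, or
$${\Pr}_T[b\nleftrightarrow X]\le3\eta\qquad\text{for every }N\text{-subset }X\subseteq W.$$
Applying Lemma 4.4 to the percolation law $\Pr_T$ gives
$$\Pr[b\leftrightarrow R^+,\ o\nleftrightarrow b,\ |C(o)\cap W|\ge N]\le2\eta+\exp\Big(-\frac{(s_0N/2-\log3)^2}{64N\log(3e/s_0)}\Big).$$
Let $R^+$ grow and then let $N\to\infty$. The right side tends to zero. The left side tends to the probability that $o$ and $b$ lie in different infinite classes. Hence $P_2=0$. □

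### 4.4 Seed Replacement

Let $M$ be a set of labels in a limit system. A tuple $A$ is *approximable in $M$* if there are tuples $A^{(r)}$ in $M$ such that, for every finite $F\subseteq M$, the type of $(F,A^{(r)})$ converges to that of $(F,A)$.

**Theorem 4.6.** *Let $A$ be approximable in $M$, and let $T$ be a finite tuple. Suppose that $\tau_M(x,y)>0$ for distinct entries $x,y$ of $A$, and that $\tau_M(x,z)=0$ for $x\in A$ and $z\in T$. Then:*

*(a) For every $\epsilon>0$, the set $M$ contains an $\epsilon$-copy of $A$ over $T$.*

*(b) If $x,y$ are distinct entries of $A$, and $z,t\in T$ satisfy $\tau(z,t)>0$, then*
$$\tau(x,y)\,\tau(z,t)>\tau(x,z)\,\tau(y,t).$$

*Proof.* Let $\Omega$ be the label set, and fix a nonprincipal ultrafilter on the positive integers. Add new tuples $A_1,A_2,\dots$ by defining, for finite $F\subseteq\Omega$,
$$\mathrm{type}(F,A_1,\dots,A_N)=\lim_{r_1}\cdots\lim_{r_N}\mathrm{type}(F,A^{(r_1)},\dots,A^{(r_N)}),$$
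with all limits taken along the ultrafilter. The enlarged limit system has two properties.

- **(E1)** Passing to a subsequence of $(A_i)$ does not change any type, including types involving $\Omega$.
- **(E2)** The tuples $A$ and $A_{N+1}$ have the same type over $M\cup A_1\cup\dots\cup A_N$.

Give each class an independent uniform mark in $[0,1]$. By (E1) and the Ryll-Nardzewski theorem (Kallenberg, 2005, Theorem 1.1), the marks of the $A_i$ are exchangeable jointly with those of $\Omega$. The partition is therefore invariant in law under finite permutations of the $A_i$.

For (a), it suffices to prove that $A$ and $A_1$ have the same type over $T$.

**Step 1: a single class separates the tuples.** Let $a$ be the first entry of $A$. For $x\in A$, let $x_i$ be the corresponding entry of $A_i$. By Theorem 4.5, at most one class contains infinitely many $a_i$. Call it $\Gamma$, and let $q$ be its constant frequency. If $q=0$, put $\Gamma=\emptyset$.

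Write $\tau_\Gamma(x,y)=\Pr[x\leftrightarrow y,\ x\notin\Gamma]$. An infinite exchangeable binary sequence almost surely has either no ones or infinitely many. Hence
$$\tau_\Gamma(a_i,z)=0\qquad\text{for every label }z\text{ outside }A_i.\tag{4}$$
On any finite set of labels, $\tau_\Gamma$ thus agrees with $\tau_Z$ for a tail $Z$ of $(a_i)$, so it satisfies (1).

The *marked partition* of a tuple is its partition together with an indication of which class, if any, lies in $\Gamma$. By (E2), (4) and exchangeability, $A$ and each $A_i$ have the same law of marked partition.

For finite $F\subseteq M$, the construction gives
$$\Pr[a\leftrightarrow a_i,\ a\nleftrightarrow F]\le\Pr[a\leftrightarrow M,\ a\nleftrightarrow F].$$
Letting $F$ increase to $M$ shows that $a\in\Gamma$ implies $a\leftrightarrow M$ almost surely. Therefore
$$\tau_\Gamma(a_i,x_i)=\tau_\Gamma(a,x)\ge\tau_M(a,x)>0\qquad\text{for }x\in A\setminus\{a\}.\tag{5}$$

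For $m\in M$, property (E2) and exchangeability give
$$\Pr[a\leftrightarrow m,\ a\nleftrightarrow\{a_1,\dots,a_N\}]=\Pr[m\leftrightarrow a_{N+1},\ m\nleftrightarrow\{a_1,\dots,a_N\}]\le\frac1{N+1}.$$
So $\tau_\Gamma(a,m)=0$. By (1) and (5), $\tau_\Gamma(x,m)=0$ for all $x\in A$. By hypothesis, a class meeting $A$ and $T$ also meets $M$, so it is $\Gamma$. In the same way, (1), (4) and (5) give $\tau_\Gamma(x_i,z)=0$ for $z$ outside $A_i$. We conclude that
$$\text{almost surely, a class meeting two of }T,A,A_1,A_2,\dots\text{ is }\Gamma.\tag{6}$$

**Step 2: the partition laws agree.** Let $Y$ be $A$ or $A_1$. By (6), the partition of $Y\cup T$ is obtained by joining the marked classes of $Y$ and $T$. It is enough to prove that their marked partitions are independent.

In an approximating network, represent $\Gamma$ by merging $a_2,\dots,a_N$ into one node $c$. The resulting error vanishes as the approximation improves and then $N\to\infty$. By Lemma 4.2 and (6), the events "$X$ meets $\Gamma$" and "$X'$ meets $\Gamma$" are independent for all $X\subseteq Y$ and $X'\subseteq T$.

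Next apply Lemma 4.1 to the clusters of $X'$, with $\mathcal D=\{X'\nleftrightarrow c\}$ and $F=Y\cup\{c\}$. Its last term vanishes by (6). Consequently, if an increasing event of the marked partition of $Y$ is independent of "$X'$ misses $\Gamma$", then it is independent of each event

> $X'$ misses $\Gamma$ and has partition $\pi$.

As $X'$ and $\pi$ vary, the indicators of these events span all functions of the marked partition of $T$, by inclusion–exclusion.

It follows that each event "$X$ meets $\Gamma$" is independent of the entire marked partition of $T$. Now repeat the argument with $Y$ and $T$ exchanged. Every increasing event of the marked partition of $T$ is then independent of the marked partition of $Y$, as required.

**Step 3: the influences agree.** Fix one weight function $w$, and within this step write $\sigma$ for its influence function. The *mass* of an event $\mathcal E(v)$ is $\sum_vw(v)\Pr[\mathcal E(v)]$. Masses are computed in approximating networks, and approximation errors are sent to zero before $N\to\infty$.

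By (2) and Cauchy–Schwarz, for candidates $x$ and $y$,
$$\text{the mass of }\{v\leftrightarrow x\leftrightarrow y\}\text{ is at most }\sqrt{8\tau(x,y)}.\tag{7}$$
This remains true after nodes are deleted from the network.

If $q=0$, then (6) and (7) give $\sigma(X\cup X')=\sigma(X)+\sigma(X')$ whenever $X$ lies in $A$ or in $A_1$, and $X'\subseteq T$. The claim follows from (E2).

Suppose $q>0$, and put $Z=Z_N=A_1\cup\dots\cup A_N$. By Harris and (5), every label of $Z$ is connected to $a_{N+1}$ with probability at least some $q'>0$ independent of $N$. Inequality (3) gives $\sigma(Z_N)\le1/q'$. The increments $\mu_N=\sigma(Z_{N+1})-\sigma(Z_N)$ are thus summable. They are nonincreasing by submodularity and (E1). Hence $N\mu_{N-1}\to0$.

Let $Y$ be $A$ or $A_{N+1}$, and take $X\subseteq Y$ and $X'\subseteq T$. We claim that
$$\sigma(X\cup X')-\sigma(X')=\Pr[X\leftrightarrow Z]\sum_vw(v)\Pr[v\leftrightarrow Z,\ X'\nleftrightarrow Z]+o(1).\tag{8}$$

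The left side is the mass of $\{v\leftrightarrow X,\ v\nleftrightarrow X'\}$. Compare this event with
$$\mathcal E(v)=\{v\leftrightarrow Z,\ X\leftrightarrow Z,\ X'\nleftrightarrow Z\}.$$
They can differ only in the following cases.

1. We have $v\leftrightarrow X$ and $v\nleftrightarrow Z$. This has mass at most $\mu_N$, by (E2).
2. The cluster of $v$ meets exactly one of $A_1,\dots,A_N$. This has mass $N\mu_{N-1}$, by (E1).
3. The cluster of $v$ contains labels $x,y$ from two different tuples in $Z$, while some $z\in X\cup X'$ satisfies $z\leftrightarrow Z$ and $z\nleftrightarrow v$.

In the third case, fix $x,y,z$, condition on $C(z)$, and apply (7) in $G-C(z)$. By Jensen's inequality, the mass is at most
$$\sqrt{8\Pr[x\leftrightarrow y,\ x\nleftrightarrow z,\ z\leftrightarrow Z]}.$$
This is zero in the limit system, because (6) puts all three labels in $\Gamma$. The left side of (8) is therefore the mass of $\mathcal E(v)$ plus $o(1)$.

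Now condition on the clusters $K$ of $X'$, on the event $\mathcal D=\{X'\nleftrightarrow Z\}$. Let $\alpha_K$ and $\beta_K(v)$ be the probabilities of $X\leftrightarrow Z$ and $v\leftrightarrow Z$ in $G-K$. Apply Harris and Lemma 4.2 there, followed by Cauchy–Schwarz over $v$ and $K$. The mass of $\mathcal E(v)$ differs from
$$\sum_vw(v)\,\mathbb E[\alpha_K\beta_K(v)\mathbf 1_{\mathcal D}]$$
by at most $3\sqrt{\mu_N\,\sigma(X\cup Z)}=o(1)$.

Finally, $\alpha_K\le\alpha:=\Pr[X\leftrightarrow Z]$ and $\beta_K(v)\le\Pr[v\leftrightarrow Z]$. Replacing $\alpha_K$ by $\alpha$ costs at most
$$\sigma(Z)\,\mathbb E[(\alpha-\alpha_K)\mathbf 1_{\mathcal D}]=\sigma(Z)\,\mathrm{Cov}(X\leftrightarrow Z,\ X'\leftrightarrow Z).$$
This is $o(1)$ by (6), Step 2 and exchangeability. So (8) holds.

Use the same approximating network for $Y=A$ and $Y=A_{N+1}$. The sum in (8) does not involve $Y$, and the factor before it agrees in the two cases by (E2). By (E1), $A_{N+1}$ has the same type over $T$ as $A_1$. Letting $N\to\infty$ proves that the influences agree. Colors agree by (E2), so (a) follows.

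**Step 4: the strict inequality.** Write $q_x=\Pr[x\in\Gamma]$. By (6) and Step 2,
$$\tau(x,z)\,\tau(y,t)=q_xq_yq_zq_t.$$
Membership in $\Gamma$ is a limit of increasing events. Harris therefore gives $\tau(z,t)\ge q_zq_t$ and $\tau(x,y)\ge q_xq_y+\tau_\Gamma(x,y)$. The last term is positive by (1) and (5). Since $\tau(z,t)>0$, part (b) follows. □

### 4.5 Node Selection

We return to finite networks. A set $R\supseteq H$ of candidates is *$(j,\epsilon)$-representative over $H$* if every $j$-tuple of candidates has an $\epsilon$-copy over $H$ with entries in $R$. Repeating entries shows that shorter tuples are represented too.

A *$j$-chain of length $L$ from $H$* is a sequence $H=M_0\subseteq\dots\subseteq M_L$ in which $M_r$ is $(j,1/r)$-representative over $M_{r-1}$.

**Theorem 4.7 (Two anchors suffice).** *Fix $k$ and $g$. For all $j\ge3$, $h$ and $\epsilon>0$, there is an integer $L=L(j,h,\epsilon)$ such that the following holds in every network.*

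*Let $|H|\le h$. Take any $(j-1)$-chain of length $L$ from $H$, and one from $\{s,t\}$ for each pair of candidates $s,t$, possibly equal. Then every $j$-tuple of candidates has an $\epsilon$-copy over $H$ inside the last set of one of these chains.*

*Proof.* Suppose not. For each $L$, take a counterexample with an unrepresented tuple $S$, and call its first entry $s$. Passing to a subsequence, assume that $|H|$ is constant.

Label the entries of $H$ and $S$. Consider the chain from $H$ and the chains from $\{s,t\}$ with $t\in H\cup\{s\}$. At step $r$ of each chain, label one $1/r$-copy, over the preceding set, of each subtuple of $(S,H)$ with at most $j-1$ entries.

A diagonal subsequence converges to a limit system. The labels along the chains form sets $M\supseteq H$ and $M^t\supseteq\{s,t\}$. Every subtuple of $(S,H)$ with at most $j-1$ entries is approximable in each of these sets. It suffices to find an $\epsilon/2$-copy of $S$ over $H$ in one of them, since this gives an $\epsilon$-copy in the counterexample for large $L$.

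Call two entries of $S$ *linked over $M$* if they are the same entry or have positive $\tau_M$. This is an equivalence relation by (1). Note that $\tau_M(x,m)=0$ for all $m\in M$.

**Case 1: $S$ has at least two classes.** Each class has at most $j-1$ entries. Replace the classes one at a time by copies in $M$, using Theorem 4.6(a) with accuracy $\epsilon/(2j)$. At each replacement, $T$ consists of $H$, the copies already chosen, and the other remaining classes. The result is an $\epsilon/2$-copy of $S$ over $H$.

**Case 2: $S$ is a single class.** Choose $t\in H$ with $\tau(s,t)>0$ if one exists, and otherwise put $t=s$. We claim that $\tau_{M^t}(x,z)=0$ for every entry $x\ne s$ of $S$ and every $z\in H$.

Suppose that $\tau_{M^t}(x,z)>0$. Harris gives $\tau(s,z)\ge\tau(s,x)\tau(x,z)>0$. Hence $t\in H$, and both $\tau(s,t)$ and $\tau(z,t)$ are positive. Pairs are approximable because $j\ge3$.

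Theorem 4.6(b) over $M$, with $A=(x,s)$ and $T=(z,t)$, gives
$$\tau(x,s)\,\tau(z,t)>\tau(x,z)\,\tau(s,t).$$
The same theorem over $M^t$, with $A=(x,z)$ and $T=(s,t)$, gives the opposite strict inequality. This contradiction proves the claim.

Keep $s$, and divide the other entries of $S$ into classes linked over $M^t$. Each class has at most $j-1$ entries. By the claim, they can be replaced one at a time as in Case 1, now with $s$ included in $T$. This gives an $\epsilon/2$-copy of $S$ over $H$ inside $M^t$. □

The theorem yields the following recursive algorithm.

**Algorithm 1: REP$(j,H,\epsilon)$**

1. If $j\le2$, let the pool contain all $j$-tuples of candidates, and go to step 5.
2. Put $L=L(j,|H|,\epsilon/2)$. Build a $(j-1)$-chain of length $L$ from $H$ by setting $M_r=\mathrm{REP}(j-1,M_{r-1},1/r)$.
3. Unless a table for $(j,L)$ already exists, build such a chain from every pair of candidates and store its last set.
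4. Let the pool contain the $j$-tuples that lie in $M_L$ or in one set of that table.
5. For each $S$ in the pool, estimate the type of $(H,S)$. Round the estimates finely enough that tuples with equal rounded values are $\epsilon/2$-copies of each other over $H$.
6. Keep one tuple for each rounded value. Return $H$ together with the entries of the kept tuples.

By induction on $j$ and Theorem 4.7, the output is $(j,\epsilon)$-representative over $H$ whenever the estimates are accurate.

**Complexity.** Here "bounded" means bounded in terms of $j,|H|,\epsilon,k,g$. The number of rounded types is bounded, so the output size is bounded. By induction, so are the sizes of all chain sets, the inverses of all required accuracies, and the number of tables.

Apart from building tables, a call and its recursive calls evaluate $O(n^2)$ types. Each table is built once and requires $O(n^2)$ calls. The total is $O(n^4)$ type evaluations. Sharing the tables between calls keeps this exponent independent of $j$.

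## 5. Performance Guarantees

### 5.1 Approximating All Outcomes

*Proof of Theorem 3.1.* Put $\delta=\epsilon/(12(g+1))$ and $\ell=\lceil4k(g+1)^2/\delta^2\rceil$. Start the list with the empty set, and repeat the following $O(\log n)$ times.

1. Color the nodes independently and uniformly with $k$ colors. From each $V_i$, draw $\ell$ uniform *probe nodes* with replacement.
2. Try every vector $(\lambda_0,\dots,\lambda_g)$ with entries of the form $2^t/n$ in $[1/n,4/\delta]$. Put $w_i=\mathbf 1_{V_i}/(|V_i|\lambda_i)$, so that $\sigma_i=u_i/\lambda_i$.
3. Declare $v$ a candidate if all its estimated values $\sigma_i(\{v\})$ are at most $3/4$. Let $H$ be the set of probes that are candidates.
4. For each $1\le j\le k$, list all $j$-subsets of $\mathrm{REP}(j,H,\delta^2)$.

**Estimation and running time.** Each weight function has total weight at most $n$. Draw $O(n\log n)$ live-edge graphs, and store their clusters together with the number of nodes of each group in each cluster. By Chernoff bounds and a union bound, the following hold with probability at least $1-1/(2n)$, for all scales at once:

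- every node with all $\sigma_i\le1/2$ is a candidate;
- no node with some $\sigma_i>1$ is a candidate;
- the types of all candidate tuples of the required bounded lengths are estimated to the required constant accuracy.

A type evaluation takes $O(n\log n)$ time. Step 4 calls REP $O(\log^{g+2}n)$ times in total. This gives the stated running time and list size.

**Accuracy of the probes.** For a cluster $C$, let $e_i(C)$ be the fraction of the probes of $V_i$ that lie in $C$, minus the fraction of $V_i$ that lies in $C$. Put $\Delta_i^2=\sum_Ce_i(C)^2$. For each configuration, the mean of $\Delta_i^2$ over the probes is at most $1/\ell$.

A set of at most $k$ seeds meets at most $k$ clusters. Its activated fraction of probes therefore differs from $U_i$ by at most $\sqrt k\,\Delta_i$, and this bound does not depend on the seed set. Call the probes *good* if $\sum_i\sqrt k\,\mathbb E\Delta_i\le\delta$, where the expectation is over the edges. By Markov's inequality, they are good with probability at least $1/2$.

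A fixed set $O$ receives distinct colors with probability at least $k^{-k}$. By a union bound, with probability at least $1-1/(2n)$, every $O$ has a repetition with distinct colors and good probes.

**The proxy.** Fix a nonempty $O$ and such a repetition. Choose the scales so that
$$\frac{u_i(O)+1/n}{\delta}\le\lambda_i\le\frac{2(u_i(O)+1/n)}{\delta}.$$
Then $\sigma_i(O)\le\delta$, so all nodes of $O$ are candidates. The output of REP contains a $\delta^2$-copy $S$ of $O$ over $H$. Its entries have distinct colors, so $|S|=|O|$ and $S$ is listed. Furthermore,
$$|u_i(S)-u_i(O)|\le\delta^2\lambda_i\le2\delta\,(u_i(O)+1/n).$$
This proves the first two assertions.

A probe $v$ outside $H$ has $\sigma_i(\{v\})>1/2$ for some $i$. Harris gives $\sigma_i(S)\ge\Pr[S\leftrightarrow v]\,\sigma_i(\{v\})$, and $\sigma_i(S)\le2\delta$. So $S$ activates $v$ with probability at most $4\delta$. The same holds for $O$.

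The activation patterns of $H$ under $S$ and $O$ can be coupled to agree except with probability $\delta^2$. Extend this coupling to the full cascades. Adding the errors from sampling probes, omitting probes and coupling gives
$$\mathbb E\max_i|U_i(S)-U_i(O)|\le2\delta+8(g+1)\delta+\delta^2\le\epsilon.\qquad□$$

### 5.2 Fairness Objectives

*Proof of Corollary 3.2.* Apply Theorem 3.1 with accuracy $\epsilon'$, a sufficiently small constant multiple of $\epsilon$. With $O(n\log n)$ fresh simulations, compute for each listed set an interval $[l_i,h_i]$ containing $u_i(S)$, of width at most $\epsilon'(u_i(S)+1/n)$. Use exact values for the empty set.

(a) Select the set that maximizes
$$n\big(l_0-\gamma(\max_{i\ge1}h_i-\min_{i\ge1}l_i)\big).$$
This score never exceeds $\mathbb F(S)$. A nonempty $O$ has $u_0(O)\ge1/n$, so its proxy has score at least
$$\mathbb F(O)-O(\epsilon')\big(\sigma(O)+\gamma n\max_{0\le i\le g}u_i(O)\big).$$
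This proves the first bound.

If some groups partition $V$, then $u_0$ is a weighted average of their fractions. Hence $n\max_iu_i\le\sigma+D$. Optimality gives $\mathbb F(O^*)\ge\mathbb F(\emptyset)=0$, so $\gamma D(O^*)\le\sigma(O^*)$. The second bound follows.

(b) Among listed sets with $\min_il_i\ge(1-\epsilon)\max_ih_i$, select one maximizing $l_0$. The empty set passes this test. A nonempty $O$ with $D(O)=0$ has $u_i(O)=u_0(O)\ge1/n$ for all $i$. Its proxy passes the test and has $l_0\ge(1-\epsilon)u_0(O)$.

(c) By the third assertion of Theorem 3.1, the value $\mathbb E\,\Phi(U(\cdot))$ of a proxy differs from that of $O$ by at most $\epsilon'$. The range of $\Phi$ on the unit cube has length at most 1. Estimate this value by simulation for each listed set of size $k$, and select the best. □

## 6. Conclusion and Discussion

For a fixed budget, number of groups and accuracy, all outcomes of seeding an undirected independent cascade network can be approximated in a running time whose polynomial exponent is an absolute constant. The objective need not be monotone or submodular. In particular, the disparity objective of Lin et al. (2023) can be optimized up to an arbitrarily small fraction of the optimal seed set's influence, for every fixed penalty weight, whenever some of the groups partition the population.

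Three questions remain.

- First, Theorem 4.7 gives no explicit value of $L$. A quantitative proof would give a uniform algorithm with a stated dependence on $k$, $g$ and $\epsilon$.
- Second, the algorithm stores a table over all pairs of nodes. We do not know whether nearly linear time is possible.
- Third, the error in Corollary 3.2(a) is measured against influence. It gives a multiplicative guarantee for $\mathbb F$ only when the penalty does not cancel almost all of that influence.
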